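# Exact tail conditions for uniform laws of large numbers for the empirical spectral distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear process with coefficients $(c_j)$ and centred iid noise of finite variance. We ask when its empirical spectral distribution function converges uniformly over totally bounded subsets of $\mathscr L^2$. The strong law holds whenever $\sum c_j^2j^{1/2}<\infty$. This confirms a conjecture of Mikosch and Norvaiša, and the exponent $1/2$ cannot be lowered. The law, weak or strong, holds for all filters with square-integrable spectral density if and only if the noise has tails $O(x^{-8/3})$. Otherwise it fails for a process with constant spectral density, although the strong law holds for each single function. For the subfamily with $\sum c_j^2j^\beta<\infty$, $0<\beta<1/2$, the weak law holds for all filters exactly when the noise is in the Lorentz space $L^{p,\infty}$, and the strong law exactly when it is in $L^{p,4/\beta}$, where $p=8/(3+2\beta)$.

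*Keywords:* Linear process; Periodogram; Uniform law of large numbers; All-pass filter; Lorentz space

*AMS classifications:* Primary: 62M15; secondary: 60F15; 60G10; 42A61

## 1. Introduction

Let $Z=(Z_t)_{t\in\mathbb Z}$ be iid with $EZ_1=0$ and $0<\sigma^2=EZ_1^2<\infty$. A real square-summable sequence $(c_j)_{j\ge0}$, which we call a filter, determines a linear process and a transfer function,

$$X_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad C(x)=\sum_{j=0}^\infty c_j\mathrm e^{-\mathrm ijx},\quad x\in\Pi=[-\pi,\pi]. \tag{1.1}$$

With the periodogram $I_{n,X}(x)=n^{-1}|\sum_{t=1}^nX_t\mathrm e^{-\mathrm itx}|^2$, put

$$J_{n,X}(f)=\int_\Pi fI_{n,X}\,\mathrm dx,\qquad J_C(f)=\sigma^2\int_\Pi f|C|^2\,\mathrm dx .$$

The empirical spectral distribution function $J_{n,X}$ obeys the strong law of large numbers (SLLN) over a class $\mathscr F$ if

$$\|J_{n,X}-J_C\|_{\mathscr F}=\sup_{f\in\mathscr F}|J_{n,X}(f)-J_C(f)|\to0\quad\text{a.s.}$$

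The weak law (WLLN) is the same statement in probability.

Dahlhaus (1988) began the study of the function-indexed process, under entropy and exponential moment conditions. Mikosch and Norvaiša (1997) showed that for laws of large numbers total boundedness of $\mathscr F$ can replace the entropy condition. They obtained the WLLN when $\sum c_j^2j<\infty$, and the SLLN when $\sum c_j^2j^{3/2}<\infty$ and $EZ_1^4<\infty$. In their Remark 8 they conjectured that two moments suffice for the SLLN.

Later work widened the range of processes, with more special classes or stronger moment assumptions. Bardet, Doukhan and León (2008) proved the SLLN over Sobolev balls of order $s>1/2$ for stationary sequences with square-summable covariances and summable fourth cumulants. Dahlhaus and Polonik (2009) proved a WLLN for locally stationary processes under entropy and variation bounds, with moments of all orders. For weak convergence with infinite variance, see Can, Mikosch and Samorodnitsky (2010).

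We determine how far the two laws of Mikosch and Norvaiša extend. For $\beta\ge0$, consider all filters with square-integrable spectral density and $\sum c_j^2j^\beta<\infty$. The table gives the necessary and sufficient condition on the noise for the law to hold for all these filters and all totally bounded $\mathscr F\subset\mathscr L^2(\Pi)$. Here $p=8/(3+2\beta)$.

| | WLLN | SLLN |
|---|---|---|
| $\beta=0$ | $Z_1\in L^{8/3,\infty}$ | $Z_1\in L^{8/3,\infty}$ |
| $0<\beta<1/2$ | $Z_1\in L^{p,\infty}$ | $Z_1\in L^{p,4/\beta}$ |
| $\beta\ge1/2$ | none beyond finite variance | none beyond finite variance |

The last row proves the conjecture. In the first row the counterexample can be taken with $|C|=1$. Thus $X$ is uncorrelated and $J_{n,X}$ is unbiased, and yet the uniform law fails.

The exponent $8/3$ arises as follows. There is a filter with bounded transfer function made of about $n$ stretches of length about $n$. Each stretch is a cosine of amplitude $1/n$ with its own frequency. Each of about $n^2$ past noise variables then appears in $X_1,\dots,X_n$ as a pure tone. A variable of size $a$ gives the periodogram a peak of height $a^2/n$ and width $1/n$, whose $\mathscr L^2$ norm is $a^2n^{-3/2}$. So the largest of $n^2$ noise variables must be $O(n^{3/4})$.

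The dominance of a single large term is familiar for heavy-tailed moving averages (Davis and Resnick, 1985). Our point is that a filter can focus such a term on a narrow band of frequencies. For the positive results we bound this focusing at all scales at once, using the inequality of Rubio de Francia (1985). This takes the place of the usual estimate of the remainder in $I_{n,X}\approx|C|^2I_{n,Z}$.

Section 2 fixes notation, Section 3 states the results and Section 4 lists the inequalities that we quote. The positive results are proved in Sections 5 and 6, and the examples are built in Section 7.

## 2. Notation and assumptions

The assumptions on $Z$ in Section 1 are always in force. We identify a filter with its transfer function and set $c_j=0$ for $j<0$. The norm of $\mathscr L^r=\mathscr L^r(\Pi,\mathrm dx)$ is $\|\cdot\|_r$, and $\|f\|_{2,C}=\|f|C|^2\|_2$. Put

$$\mathscr C_\beta=\Big\{C\in\mathscr L^4:\ \sum_{j\ge1}c_j^2j^\beta<\infty\Big\}.$$

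So $\mathscr C_0$ consists of the filters with square-integrable spectral density. These are exactly the filters for which $J_C(f)$ exists for every $f\in\mathscr L^2$.

A class $\mathscr F$ of real functions is *admissible* if it is bounded in $\mathscr L^2$ and totally bounded in $\mathscr L^1$. Totally bounded subsets of $\mathscr L^2$ are admissible. For $C\not\equiv0$, so are the classes of Mikosch and Norvaiša, which are bounded in $\mathscr L^2$ and totally bounded for $\|\cdot\|_{2,C}$. Indeed $C\ne0$ a.e., as for every non-zero Hardy function, and for $\delta>0$

$$\|h\|_1\le\sqrt{2\pi}\,\delta^{-2}\|h\|_{2,C}+\mathrm{Leb}\{|C|\le\delta\}^{1/2}\|h\|_2 .$$

A *$C$-null sequence* is a class $\{f_1,f_2,\dots\}$ of bounded non-negative functions with $\|f_m\|_2+\|f_m\|_{2,C}\to0$. For $C\in\mathscr C_0$ it is a class of each of the three kinds just described. Our positive results concern all admissible classes, and our counterexamples use null sequences or single functions.

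For given $p$ write

$$\tau_i=2^iP(|Z_1|>2^i)^{1/p},\quad i\in\mathbb Z. \tag{2.1}$$

Then $Z_1$ belongs to the Lorentz space $L^{p,q}$ if $(\tau_i)\in\ell^q$. In particular $L^{p,p}=L^p$, and $Z_1\in L^{p,\infty}$ means that $P(|Z_1|>x)=O(x^{-p})$.

If $h\sim\sum h_j\mathrm e^{-\mathrm ijx}$ and $A$ is an interval of integers, then $h_A=\sum_{j\in A}h_j\mathrm e^{-\mathrm ijx}$, and $|A|$ is the cardinality of $A$. We have $I_{n,X}=|U_{n,X}|^2$, where

$$U_{n,X}(x)=\frac1{\sqrt n}\sum_{t=1}^nX_t\mathrm e^{-\mathrm itx}=\sum_{s\in\mathbb Z}Z_{-s}V_{n,s}(x),\qquad V_{n,s}(x)=\frac{\mathrm e^{\mathrm isx}}{\sqrt n}\,C_{(s,s+n]}(x). \tag{2.2}$$

The series converges in mean square in a finite-dimensional space of polynomials.

We call $n\in\{1,2,4,\dots\}$ dyadic. For such $n$, let $\mathscr D_n$ be the family of integer intervals $[ln,(l+1)n)$, $l\ge0$, and let $\mathscr D=\bigcup_n\mathscr D_n$. The letter $c$ stands for positive constants that need not be the same at each occurrence.

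## 3. Main results

We begin with the largest family of filters.

**Theorem 3.1** (Square-integrable spectral densities). *For a given law of $Z_1$ the following are equivalent.*

(a) $\sup_{x>0}x^{8/3}P(|Z_1|>x)<\infty$.

(b) *The SLLN holds for every $C\in\mathscr C_0$ and every admissible $\mathscr F$.*

(c) *For every $C\in\mathscr C_0$,*

$$\int_\Pi I_{n,X}^2\,\mathrm dx\to2\sigma^4\int_\Pi|C|^4\,\mathrm dx\quad\text{a.s.} \tag{3.1}$$

(d) *For every filter with $|C|=1$ a.e. and every $C$-null sequence $\mathscr F$, the variables $\|J_{n,X}-J_C\|_{\mathscr F}$ are bounded in probability.*

**Remarks.** (1) When (a) fails, there is also a counterexample with $C$ continuous and $|C-1|\le1/2$, so that the filter is invertible. If $E|Z_1|^a=\infty$ for some $a<8/3$, the counterexample to (d) can be given polynomial covering numbers in $\mathscr L^2$. It then satisfies the entropy condition of the central limit theorem of Mikosch and Norvaiša. Both facts are verified in Section 7.

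(2) For $C=1$, relation (3.1) concerns the $\mathscr L^4$ norm of a random polynomial. Borwein and Lockhart (2001) studied this norm, and Duan, Fang and Zhan (2024) obtained almost sure convergence under a fourth moment condition.

Once some decay is imposed on the coefficients, the weak and the strong law separate.

**Theorem 3.2** (Tails against decay). *Let $0<\beta<1/2$ and $p=8/(3+2\beta)$.*

(A) *The WLLN holds for every $C\in\mathscr C_\beta$ and every admissible $\mathscr F$ if and only if $Z_1\in L^{p,\infty}$. Otherwise there are $C\in\mathscr C_\beta$ and a $C$-null sequence $\mathscr F$ for which $\|J_{n,X}-J_C\|_{\mathscr F}$ is not bounded in probability.*

(B) *The SLLN holds for every $C\in\mathscr C_\beta$ and every admissible $\mathscr F$ if and only if $Z_1\in L^{p,4/\beta}$. Otherwise there are $C\in\mathscr C_\beta$ and a $C$-null sequence $\mathscr F$ with $\limsup_n\|J_{n,X}-J_C\|_{\mathscr F}=\infty$ a.s.*

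**Remarks.** (3) Thus $E|Z_1|^p<\infty$ implies the SLLN, while no lower moment implies even the WLLN. If $P(|Z_1|>x)\sim x^{-p}(\ln x)^{-a}$, the condition in (A) is $a\ge0$ and the condition in (B) is $a>2\beta/(3+2\beta)$.

(4) The necessity statements concern the whole family $\mathscr C_\beta$. A particular filter may need less.

**Theorem 3.3** (Finite variance). (A) *If $\sum c_j^2j^{1/2}<\infty$, then $C\in\mathscr L^4$, the SLLN holds for every admissible $\mathscr F$, and (3.1) holds.*

(B) *For each $\beta\in[0,1/2)$ there are a filter with $\sum c_j^2j^\beta<\infty$ and a function $f\ge0$ with $\|f\|_2+\|f\|_{2,C}<\infty$ such that $J_{n,X}(f)$ is not bounded in probability, whatever the law of $Z_1$.*

**Remark.** (5) Hence $1/2$ is the best exponent in both Proposition 3.3 and Theorem 3.4 of Mikosch and Norvaiša (1997), even for Gaussian or bounded noise. Part (A) covers fractional ARIMA processes with $0<d<1/4$, the whole long-memory range in which their spectral density is square integrable.

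The last result shows that the examples in Theorems 3.1 and 3.2 are failures of uniformity only.

**Proposition 3.4.** *If $C\in\mathscr C_0$ and $f\in\mathscr L^2$, then $J_{n,X}(f)\to J_C(f)$ a.s. No moment beyond the second is needed.*

## 4. Tools

**Lemma 4.1.** *Let $h\in\mathscr L^4$. The following hold with absolute constants.*

(a) *$\|h_A\|_4\le c\|h\|_4$ for every interval $A$, and $h_{[-m,m]}\to h$ in $\mathscr L^4$.*

(b) *For every family of disjoint intervals, $\|(\sum_A|h_A|^2)^{1/2}\|_4\le c\|h\|_4$. In particular $\sum_A\|h_A\|_4^4\le c\|h\|_4^4$.*

(c) $\|h_A\|_4^2\le c|A|^{1/2}\|h_A\|_2^2$.

Part (a) is M. Riesz's theorem (Zygmund, 1988, Chapter VII). Part (b) is due to Rubio de Francia (1985); for the periodic setting see also Bourgain (1985). Part (c) follows from $\|h_A\|_\infty\le c|A|^{1/2}\|h_A\|_2$.

Next comes a case of the Fuk–Nagaev inequality of Einmahl and Li (2008), Theorem 4 in the arXiv version.

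**Lemma 4.2.** *Let $S=\sum Y_s$ be a finite sum of independent centred variables in a real separable Banach space. Let $\Lambda=\sup\sum_sE\ell(Y_s)^2$, the supremum being over linear functionals $\ell$ of norm at most one. Then, with an absolute constant $c$,*

$$P(\|S\|>2E\|S\|+y)\le\exp\{-y^2/(3\Lambda)\}+cy^{-4}\sum_sE\|Y_s\|^4,\quad y>0 .$$

Passing to the limit extends this to series that converge in mean square. We also need Talagrand's concentration inequality for convex functions (Ledoux, 2001, Corollary 4.10, with the median replaced by the mean).

**Lemma 4.3.** *Let $W_1,\dots,W_n$ be independent with $|W_t|\le K$. Let $\Phi$ be convex and $L$-Lipschitz on Euclidean $\mathbb R^n$. Then, with an absolute constant $c$,*

$$P(|\Phi(W)-E\Phi(W)|>y)\le c\exp\{-y^2/(cK^2L^2)\},\quad y>0 .$$

## 5. Proof of sufficiency in Theorems 3.1–3.3

For $A\in\mathscr D$, $\lambda\ge0$ and dyadic $n$ define

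$$\lambda_A=|A|^{-1/2}\|C_A\|_4,\qquad\psi(\lambda)=E\min(|\lambda Z_1|,|\lambda Z_1|^4),\qquad\Psi_n=\sum_{A\in\mathscr D_n}|A|\,\psi(\lambda_A).$$

The first lemma reduces the control of $U_{n,X}$ to that of the numbers $\Psi_n$.

**Lemma 5.1.** *Let $C\in\mathscr C_0$. There is an absolute constant $c$ with the following properties.*

(A) *If $\Psi_n\to0$ along dyadic $n$, then $\limsup_{n\to\infty}E\|U_{n,X}\|_4\le c\sigma\|C\|_4$.*

(B) *If $\sum_{n\ \mathrm{dyadic}}\Psi_n<\infty$, then $\limsup_{n\to\infty}\|U_{n,X}\|_4\le c\sigma\|C\|_4$ a.s.*

**Proof.** By Lemma 4.1(a), $\|U_{m,X}\|_4\le c\|U_{n,X}\|_4$ for $n/2<m\le n$. So we may take $n$ dyadic.

Put $v_s=\|V_{n,s}\|_4$. A window $(s,s+n]$ meets at most two members of $\mathscr D_n$, and $v_s$ is at most a constant times the larger of their $\lambda_A$. Each member meets fewer than $2n$ windows. Since $\psi$ increases and $\psi(a\lambda)\le a^4\psi(\lambda)$ for $a\ge1$, we get $\sum_s\psi(v_s)\le c\Psi_n$.

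Let $\xi_s$ be $Z_{-s}\mathbf 1_{\{v_s|Z_{-s}|\le1\}}$ minus its mean. Set $U_n'=\sum_s\xi_sV_{n,s}$ and $U_n''=U_{n,X}-U_n'$. Then

$$E\|U_n''\|_4\le2\sum_s\psi(v_s)\le c\Psi_n,\qquad\sum_sv_s^4E\xi_s^4\le16\sum_s\psi(v_s)\le c\Psi_n. \tag{5.1}$$

The function $\sum_s|V_{n,s}|^2=\sigma^{-2}EI_{n,X}$ is a Fejér mean of $|C|^2$, so its $\mathscr L^2$ norm is at most $\|C\|_4^2$. Expanding the fourth power and using $E\xi_s^2\le\sigma^2$ gives

$$E\|U_n'\|_4^4\le3\sigma^4\int_\Pi\Big(\sum_s|V_{n,s}|^2\Big)^2\mathrm dx+\sum_sv_s^4E\xi_s^4\le3\sigma^4\|C\|_4^4+c\Psi_n. \tag{5.2}$$

This proves (A).

For (B), (5.1) shows that $\|U_n''\|_4\to0$ a.s. We apply Lemma 4.2 to $U_n'$. A real functional of norm at most one on $\mathscr L^4$ has the form $h\mapsto\mathrm{Re}\int h\phi$ with $\|\phi\|_{4/3}\le1$. Put $u_t=\int\phi(x)\mathrm e^{-\mathrm itx}\mathrm dx$. The Hausdorff–Young inequality gives $\sum|u_t|^4\le c$, hence $\sum_{t=1}^n|u_t|^2\le c\sqrt n$. With $r(h)=EX_0X_h$, the weak variance of $U_n'$ therefore satisfies

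$$\Lambda_n\le\sup_\phi\frac1nE\Big|\sum_{t=1}^nu_tX_t\Big|^2\le\frac c{\sqrt n}\sum_{h=0}^{n-1}|r(h)| .$$

By the Cauchy–Schwarz inequality, $\Lambda_n^2\le cn^{-1/2}\sum_{0\le h<n}r(h)^2(1+h)^{1/2}$. Summing over dyadic $n$ yields $\sum\Lambda_n^2\le c\sum r(h)^2<\infty$. Lemma 4.2 and (5.1) give

$$P(\|U_n'\|_4>2E\|U_n'\|_4+y)\le cy^{-4}(\Lambda_n^2+\Psi_n).$$

This is summable for each $y>0$, and (B) follows from (5.2) and the Borel–Cantelli lemma. □

At a single scale, parts (c) and (b) of Lemma 4.1 give

$$\sum_{A\in\mathscr D_n}|A|\lambda_A^2\le cn^{1/2}\|C\|_2^2,\qquad\sum_{A\in\mathscr D_n}|A|\lambda_A^4\le cn^{-1}\|C\|_4^4. \tag{5.3}$$

By Hölder's inequality, the sum with exponent $8/3$ is bounded uniformly in $n$. It is in fact summable over all scales. The proof is a stopping argument of the kind used for Carleson embeddings.

**Lemma 5.2.** *For $C\in\mathscr C_0$,*

$$\sum_{A\in\mathscr D}|A|\lambda_A^{8/3}\le c(\|C\|_2\|C\|_4)^{4/3}.$$

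**Proof.** Put $H_A=|A|^{1/4}\|C_A\|_4$, so that $|A|\lambda_A^{8/3}=|A|^{-1}H_A^{8/3}$. Let $\nu(y)=\sum_{A:H_A>y}|A|^{-1}$.

Every $A\in\mathscr D$ with $H_A>y$ contains an interval that is minimal with this property, and the minimal intervals are disjoint. The sum of $|A|^{-1}$ over all dyadic $A$ containing a given $A_0\in\mathscr D$ is $2/|A_0|$. Hence $\nu(y)\le2\sum_{A\ \mathrm{minimal}}|A|^{-1}$.

If $H_A>y$, then $|A|^{-1}\le y^{-4}\|C_A\|_4^4$. By Lemma 4.1(c), also $|A|^{-1}\le cy^{-2}\|C_A\|_2^2$. Orthogonality and Lemma 4.1(b) now give

$$\nu(y)\le c\min(y^{-2}\|C\|_2^2,\ y^{-4}\|C\|_4^4).$$

The sum in the lemma equals $\frac83\int_0^\infty y^{5/3}\nu(y)\,\mathrm dy$. Splitting this integral at $y=\|C\|_4^2/\|C\|_2$ gives the bound. □

**Lemma 5.3.** *Let $0\le\beta\le1/2$, $p=8/(3+2\beta)$ and $C\in\mathscr C_\beta$.*

(A) *If $Z_1\in L^{p,4/\beta}$, where $4/0=\infty$, then $\sum_{n\ \mathrm{dyadic}}\Psi_n<\infty$.*

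(B) *If $0<\beta<1/2$ and $Z_1\in L^{p,\infty}$, then $\Psi_n\to0$.*

**Proof.** Constants may now depend on $\beta$, $C$ and the law of $Z_1$. Since $1<p<4$, integrating the tail shows that

$$Z_1\in L^{p,\infty}\quad\Longrightarrow\quad\psi(\lambda)\le c\lambda^p. \tag{5.4}$$

(A) For $\beta=0$, combine (5.4) with Lemma 5.2. Now let $\beta>0$.

We have $\lambda_{[0,n)}\le cn^{-1/2}$, and $\sum_{n\ \mathrm{dyadic}}n\min(yn^{-1/2},y^4n^{-2})\le cy^2$ for $y\ge0$. So the intervals $[0,n)$ contribute at most $c\sigma^2$ to $\sum\Psi_n$. Every other member of $\mathscr D$ lies in a block $B_k=[2^k,2^{k+1})$, $k\ge0$. Put

$$w_k^0=\big(2^{k\beta/2}\|C_{B_k}\|_2\|C_{B_k}\|_4\big)^{1/2}.$$

By Hölder's inequality and Lemma 4.1(b),

$$\sum_k(w_k^0)^{8/3}\le\Big(\sum_k2^{k\beta}\|C_{B_k}\|_2^2\Big)^{2/3}\Big(\sum_k\|C_{B_k}\|_4^4\Big)^{1/3}<\infty .$$

Let $w_k=\sum_{l\ge k}2^{-(l-k)/(2p)}(w_l^0+2^{-l})$ and $\rho_k=2^{-k/p}w_k$. Then $w\in\ell^{8/3}$. Because $1/p=3/8+\beta/4$,

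$$\rho_k\ge2^{-3k/8}(\|C_{B_k}\|_2\|C_{B_k}\|_4)^{1/2},\qquad0<\rho_{k+1}\le2^{-1/(2p)}\rho_k. \tag{5.5}$$

Lemma 5.2 for the filter $C_{B_k}$ gives $\sum_{A\subset B_k}|A|\lambda_A^{8/3}\le c2^k\rho_k^{8/3}$. Hölder's inequality and (5.3) for the same filter give

$$\sum_{A\in\mathscr D_n,\,A\subset B_k}|A|\lambda_A\le c\min\big(2^{k/2}n^{1/4}\|C_{B_k}\|_2,\ 2^{3k/4}n^{-1/4}\|C_{B_k}\|_4\big).$$

The sum of this minimum over dyadic $n$ is at most a constant times the geometric mean of its two entries. Hence $\sum_{A\subset B_k}|A|\lambda_A\le c2^k\rho_k$.

Let $\chi(y)=\min(y,y^{8/3})$. Then $\psi(\lambda)\le E\chi(\lambda|Z_1|)$ and $\chi(ay)\le(a+a^{8/3})\chi(y)$ for all $a,y\ge0$. Taking $a=\lambda_A/\rho_k$, we obtain

$$\sum_{A\subset B_k}|A|\psi(\lambda_A)\le c2^kE\chi(\rho_k|Z_1|).$$

Next, $\chi(y)\le y^p\kappa(y)$ with $\kappa(y)=\min(y,1/y)^{8/3-p}$. Put $\kappa_{ki}=\kappa(\rho_k2^i)$. By (5.5), the row sums and the column sums of $(\kappa_{ki})$ are bounded. Split $|Z_1|$ into dyadic ranges, and apply Hölder's inequality with $3p/8+\beta p/4=1$:

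$$\sum_k2^kE\chi(\rho_k|Z_1|)\le c\sum_{k,i}\kappa_{ki}w_k^p\tau_i^p\le c\Big(\sum_kw_k^{8/3}\Big)^{3p/8}\Big(\sum_i\tau_i^{4/\beta}\Big)^{\beta p/4}<\infty .$$

(B) By (5.4) it suffices to show that $\sum_{A\in\mathscr D_n}|A|\lambda_A^p\to0$. Fix $\delta>0$. Since $p/(4-p)=2/(1+2\beta)>1$, we can choose multiples $N$ of $n$ with $N\sim\delta n^{p/(4-p)}$. By (5.3) and Hölder's inequality, the intervals inside $[0,N)$ contribute at most

$$cN^{1-p/4}n^{-p/4}\to c\delta^{1-p/4}.$$

For the others, apply (5.3) to $C_{[N,\infty)}$, whose squared $\mathscr L^2$ norm is $o(N^{-\beta})$. By Hölder's inequality between the exponents 2 and 4, they contribute

$$o\big((n^{1/2}N^{-\beta})^{(4-p)/2}n^{-(p-2)/2}\big)=o(1).$$

The last step uses

$$\Big(\frac12-\frac{2\beta}{1+2\beta}\Big)\frac{4-p}2=\frac{1-2\beta}{3+2\beta}=\frac{p-2}2 .$$

Now let $\delta\downarrow0$. □

For $\beta=1/2$ the assumption in (A) reads $Z_1\in L^{2,8}$, and it follows from $\sigma^2<\infty$.

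We identify the limits first in a simple case.

**Lemma 5.4.** *Let $C$ be a polynomial and $Z_1$ be bounded. Then the SLLN holds for every admissible class. Moreover $\|U_{n,X}\|_4\to2^{1/4}\sigma\|C\|_4$ a.s. and in fourth mean.*

**Proof.** We have $U_{n,X}=CU_{n,Z}+O(n^{-1/2})$, with a deterministic bound uniform on $\Pi$. The variables $\|U_{n,Z}\|_8$ and $\|CU_{n,Z}\|_4$ are convex functions of $(Z_1,\dots,Z_n)$. Their Lipschitz constants are $O(n^{-1/8})$, because $\|h_A\|_8\le c|A|^{3/8}\|h_A\|_2$. By Lemma 4.3, their deviations from their means tend to zero a.s. and in fourth mean.

The Marcinkiewicz–Zygmund inequality gives $E\|U_{n,Z}\|_8^8\le c$. Direct expansion gives

$$E|U_{n,Z}(x)|^4=2\sigma^4+\sigma^4\Big|\frac1n\sum_{t=1}^n\mathrm e^{-2\mathrm itx}\Big|^2+O(1/n).$$

This proves the second assertion and shows that $\sup_n\|I_{n,X}\|_4<\infty$ a.s.

Thus the functionals $J_{n,X}$ are a.s. equicontinuous on $\mathscr L^{4/3}$. They converge to $J_C$ on trigonometric polynomials, by the ergodic theorem for sample covariances. So they converge uniformly on totally bounded subsets of $\mathscr L^{4/3}$. Admissible classes are such subsets, since $\|h\|_{4/3}^2\le\|h\|_1\|h\|_2$. □

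**Proof of sufficiency.** We prove (a)$\Rightarrow$(b),(c) in Theorem 3.1, the "if" parts of Theorem 3.2, and Theorem 3.3(A). In the last case the Sobolev embedding $H^{1/4}\subset\mathscr L^4$ shows that $C\in\mathscr C_{1/2}$.

Let $C^{(m)}=C_{[0,m]}$. Let $W_t$ be $Z_t\mathbf 1_{\{|Z_t|\le m\}}$ minus its mean, and let $\sigma_m^2$ be its variance. Write $Y=Y^{(m)}$ for the linear process with filter $C^{(m)}$ and noise $W$. Then

$$X-Y=X'+X'', \tag{5.6}$$

where $X'$ has filter $C-C^{(m)}\in\mathscr C_\beta$ and noise $Z$, and $X''$ has filter $C^{(m)}\in\mathscr C_{1/2}$ and noise $Z-W$.

Put $D_n=\|U_{n,X}-U_{n,Y}\|_4$. Under the hypotheses of the strong laws, Lemmas 5.3(A) and 5.1(B) apply to both $X'$ and $X''$. Hence a.s.

$$\limsup_nD_n\le\delta_m:=c\sigma\|C-C^{(m)}\|_4+c\,(\operatorname{var}(Z_1-W_1))^{1/2}\|C^{(m)}\|_4 .$$

The constant is absolute, so $\delta_m\to0$ by Lemma 4.1(a). Moreover

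$$\|I_{n,X}-I_{n,Y}\|_2\le D_n(D_n+2\|U_{n,Y}\|_4),$$

and $\sigma_m^2|C^{(m)}|^2\to\sigma^2|C|^2$ in $\mathscr L^2$. Apply Lemma 5.4 to $Y$, and let first $n$ and then $m$ tend to infinity. As $\mathscr F$ is bounded in $\mathscr L^2$, this gives both the SLLN and (3.1).

Under the hypothesis of Theorem 3.2(A), Lemmas 5.3 and 5.1(A) give $\limsup_nED_n\le\delta_m$. The same argument with Markov's inequality gives the WLLN. □

## 6. Proof of Proposition 3.4

We combine Lemma 4.1(b) with the transference proof of the maximal ergodic theorem (Calderón, 1968).

**Lemma 6.1.** *For $C\in\mathscr C_0$, $0\le f\in\mathscr L^2$ and $y>0$,*

$$P\Big(\sup_nJ_{n,X}(f)>y\Big)\le c\,y^{-1}\sigma^2\|f\|_2\|C\|_4^2,$$

*where $c$ is absolute.*

**Proof.** It suffices to bound $q=P(\max_{n\le n_0}J_{n,X}(f)>y)$ for fixed $n_0$. Since $Y_t^{(m)}\to X_t$ in mean square, we may assume that $C$ is a polynomial and $Z_1$ is bounded.

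Put $S_A(x)=\sum_{t\in A}X_t\mathrm e^{-\mathrm itx}$. Call $s\in\{0,\dots,N-1\}$ marked if $\int f|S_{(s,s+n]}|^2>yn$ for some $n\le n_0$. By stationarity, the expected number of marked points is $Nq$.

Take the smallest marked $s$ and a corresponding $n$. Select the interval $(s,s+n]$, discard the points $s,\dots,s+n-1$, and repeat. The selected intervals $A$ are disjoint and lie in $[1,N+n_0]$. Their total length is at least the number of marked points. By Lemma 4.1(b),

$$y\sum_A|A|\le\int_\Pi f\sum_A|S_A|^2\,\mathrm dx\le c\|f\|_2(N+n_0)\|U_{N+n_0,X}\|_4^2 .$$

Take expectations, divide by $N$, and let $N\to\infty$ using Lemma 5.4. □

**Proof of Proposition 3.4.** We may take $f\ge0$. Then $J_{n,X}(f)^{1/2}$ is a seminorm in $X$. Lemma 6.1, applied to the two processes in (5.6), shows that

$$\sup_n|J_{n,X}(f)^{1/2}-J_{n,Y^{(m)}}(f)^{1/2}|\xrightarrow{P}0,\quad m\to\infty .$$

For fixed $m$, Lemma 5.4 gives $J_{n,Y^{(m)}}(f)\to\sigma_m^2\int f|C^{(m)}|^2$ a.s. These limits tend to $J_C(f)$, and the proposition follows. □

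## 7. The examples: proof of necessity in Theorems 3.1–3.3

The response to a unit value of $Z_{-s}$ is

$$J_n^{(s)}(f)=\frac1n\int_\Pi f\,|C_{(s,s+n]}|^2\,\mathrm dx .$$

The first lemma says that the other noise variables cannot reliably cancel one large response.

**Lemma 7.1.** *Let $\mathscr P$ be a finite set of pairs $(n,f)$ with $0\le f\in\mathscr L^2$. Let $T\subset\mathbb Z$ be finite and $H>0$. Suppose that the numbers $a_s\ge4\sigma$, $s\in T$, satisfy*

$$a_s\max_{\mathscr P}J_n^{(s)}(f)^{1/2}\ge4H,\qquad\sum_{s\in T}P(|Z_1|>a_s)\ge2 .$$

*Then $P(\max_{\mathscr P}J_{n,X}(f)>H^2)\ge1/8$.*

**Proof.** The functional $\mathcal N(X)=\max_{\mathscr P}J_{n,X}(f)^{1/2}$ is a seminorm. Let $\tilde Z$ be $Z$ minus an independent copy, and let $\tilde X$ be the corresponding process. Chebyshev's inequality for the copy gives $P(|\tilde Z_1|>a_s/2)\ge\frac34P(|Z_1|>a_s)$.

So with probability at least $1-\mathrm e^{-3/2}>1/2$, one of the independent symmetric summands $\tilde Z_{-s}(c_{s+t})_{t\ge1}$ of $\tilde X$ has seminorm greater than $2H$. Lévy's inequality for the largest summand (Ledoux and Talagrand, 1991, Proposition 2.3) gives $P(\mathcal N(\tilde X)>2H)\ge1/4$. This probability is at most $2P(\mathcal N(X)>H)$. □

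All our examples are assembled from one polynomial. It is a smoothed, stepwise version of the classical polynomials with quadratic phase, in which the delay grows linearly with the frequency.

**Lemma 7.2.** *There is an absolute constant $b>0$ with the following property. Let $0<\eta\le1/2$. Let $M\ge M_0(\eta)$ and $n$ be integers with $M^{1/2}\le n\le M^{1-\eta}$, and let $\Delta\subset[1,2]$ be a closed interval of length $M/n^2$. Then there exist*

- *a polynomial $R=R_{[M,2M)}$ with real coefficients,*
- *a family $\mathscr G$ of at most $M/n$ disjoint intervals $\Gamma\subset\Delta$, each of length $1/(2n)$,*
- *disjoint sets $T(\Gamma)\subset[M,2M-n)$, $\Gamma\in\mathscr G$, of $n$ integers each, with at least $bM$ elements in all,*

*such that*

(a) *$|R|\le n/b$ on $\Pi$, and $|R|\le1/M$ outside $\Delta\cup(-\Delta)$ and on every $\Gamma\in\mathscr G$;*

(b) *$|R_{(s,s+n]}|\ge n/4$ on $\Gamma$ whenever $s\in T(\Gamma)$.*

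**Proof.** Fix a real even $C^\infty$ function $\varphi$ supported in $[-1,1]$ with $\int\varphi=2\pi$. Then $g(y)=(2\pi)^{-1}\int\varphi(x)\mathrm e^{\mathrm ixy}\mathrm dx$ is a real Schwartz function with $g(0)=1$. Fix an integer $L\ge4$ such that

$$|g(y)-1|+\sum_{l\ne0}|g(y-lL)|\le\tfrac1{20}\quad\text{for }|y|\le2/L. \tag{7.1}$$

Let $\theta$ be the left endpoint of $\Delta$ and $K=\lfloor M/(2L^2n)\rfloor$. For large $M$ we have $Kn\ge M/(4L^2)$. For $l=1,\dots,K$ put

$$\omega_l=\theta+\frac{2l}n,\qquad t_l=\lceil5M/4\rceil+lL^2n,\qquad\Gamma_l=\Big[\omega_l+\frac1{2n},\,\omega_l+\frac1n\Big],\qquad T(\Gamma_l)=[t_l,t_l+n).$$

The function

$$D(x)=Ln\sum_{l=1}^K\mathrm e^{-\mathrm it_lx}\big[\varphi(Ln(x-\omega_l))+\varphi(Ln(x+\omega_l))\big]$$

equals $\sum_{j\in\mathbb Z}d_j\mathrm e^{-\mathrm ijx}$ on $\Pi$, where

$$d_j=2\sum_{l=1}^Kg\Big(\frac{j-t_l}{Ln}\Big)\cos((j-t_l)\omega_l).$$

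We take $R=D_{[M,2M)}$.

The bumps that make up $D$ have disjoint supports, which lie in $\Delta\cup(-\Delta)$ and miss every $\Gamma_l$. In particular $|D|\le cn$. For large $M$, each $t_l$ is at distance at least $M/5$ from the complement of $[M,2M)$. So for every $a>0$,

$$\|R-D\|_\infty\le2K\sum_{|j|\ge M/5}\Big|g\Big(\frac j{Ln}\Big)\Big|\le c(a)Kn(n/M)^a\le c(a)M^{1-\eta a}.$$

With $a=3/\eta$ this is at most $1/M$ for large $M$. This proves (a).

Let $s\in T(\Gamma_l)$ and $x\in\Gamma_l$. For $s<j\le s+n$, (7.1) gives $|d_j-2\cos((j-t_l)\omega_l)|\le1/10$. Since $n|x-\omega_l|\le1$ and $(x+\omega_l)/2\in[1,2]$,

$$\Big|\sum_{j=s+1}^{s+n}\mathrm e^{\mathrm ij(\omega_l-x)}\Big|\ge n\cos1\ge\frac n2,\qquad\Big|\sum_{j=s+1}^{s+n}\mathrm e^{-\mathrm ij(\omega_l+x)}\Big|\le\frac1{\sin1}\le2 .$$

Hence $|R_{(s,s+n]}(x)|\ge n/2-2-n/10\ge n/4$ for large $M$. □

We record two consequences. By (a),

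$$\|R\|_2^2\le cM,\qquad\|R\|_4^4\le cn^2M. \tag{7.2}$$

Put $f_\Gamma=n^{1/2}\mathbf 1_\Gamma$, so that $\|f_\Gamma\|_2\le1$. By (b), any filter with $C_{[M,2M)}=\mu R$, $\mu>0$, satisfies

$$J_n^{(s)}(f_\Gamma)^{1/2}\ge\mu n^{1/4}/6,\quad s\in T(\Gamma). \tag{7.3}$$

To reach $|C|=1$ we use a form of Carathéodory's approximation by finite Blaschke products (see Garnett, 1981, Chapter I). Here filters are viewed as power series in $z=\mathrm e^{-\mathrm ix}$.

**Lemma 7.3.** *Let $Q$ be a real polynomial of degree less than $d$ with $\|Q\|_\infty<1$, and let $\varepsilon>0$. There is a real polynomial $F$ with the same first $d$ coefficients such that $\|F\|_\infty<1$ and $\|F\|_2^2>2\pi(1-\varepsilon)$.*

**Proof.** Choose $\rho\in(\|Q\|_\infty,1)$ with $\rho^2>1-\varepsilon$. Put $q=Q/\rho$ and

$$\Theta(z)=\frac{q(z)+z^{2d}}{1+z^{2d}q(1/z)} .$$

By the maximum principle the denominator has no zero in the closed unit disc. On the circle $q(1/z)=\overline{q(z)}$, so $|\Theta|=1$ there. Also $\Theta(z)-q(z)=O(z^d)$ at the origin. A Taylor polynomial of $\rho\Theta$ of high enough degree has the required properties. □

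**Completion of the proof of Theorem 3.1.** Clearly (b) implies (d). So does (c), because $|J_{n,X}(f)|\le\|f\|_2\|I_{n,X}\|_2$. It remains to disprove (d) when (a) fails. In that case

$$\limsup_{n\to\infty}n^2P(|Z_1|>an^{3/4})=\infty\quad\text{for every }a>0. \tag{7.4}$$

We construct real polynomials $F_k$ with $\|F_k\|_\infty<1$ and integers $N_k>\deg F_k$, starting from $F_0=0$ and $N_0=1$.

At step $k$, choose $\delta_k>0$ with $\|F_{k-1}\|_\infty+\delta_k/b<1$. By (7.4) there is $n_k$ with $n_k^2\ge\max(N_{k-1},M_0(1/2))$ such that

$$a^{(k)}=24k^2\delta_k^{-1}n_k^{3/4}\ge4\sigma,\qquad bn_k^2P(|Z_1|>a^{(k)})\ge2 .$$

Take $R_k$ and $\mathscr G_k$ from Lemma 7.2 with $n=n_k$, $M=n_k^2$ and $\Delta=[1,2]$. The polynomial $Q_k=F_{k-1}+\delta_kn_k^{-1}R_k$ has $\|Q_k\|_\infty<1$. Obtain $F_k$ from $Q_k$ by Lemma 7.3, with $d=2n_k^2$ and $\varepsilon=1/k$. Finally choose $N_k>\max(\deg F_k,2n_k^2)$.

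Coefficients of index less than $N_k$ are never changed after step $k$. So there is a sequence $(c_j)$ with $C_{[0,N_k)}=F_k$ for all $k$, and $\sum c_j^2=1$. Since $F_k\to C$ in $\mathscr L^2$, we have $|C|\le1$ a.e. Together these facts force $|C|=1$ a.e.

The class $\mathscr F=\{k^{-2}f_\Gamma:\Gamma\in\mathscr G_k,\ k\ge1\}$ is a $C$-null sequence. By (7.3) with $\mu=\delta_k/n_k$, Lemma 7.1 applies to the pairs $(n_k,k^{-2}f_\Gamma)$, $\Gamma\in\mathscr G_k$, with $a_s=a^{(k)}$ and $H=k$. It gives

$$P(\|J_{n_k,X}\|_{\mathscr F}>k^2)\ge1/8,\quad k\ge1 .$$

As $\|J_C\|_{\mathscr F}<\infty$, (d) fails. □

**Proof of Remark 1.** For the invertible example, start from $F_0=1$, choose $\delta_k=b2^{-k-1}$ and take $F_k=Q_k$. The resulting series converges uniformly and $|C-1|\le1/2$. The lower bound is unchanged.

Now let $E|Z_1|^a=\infty$ for some $a<8/3$. For small $\alpha>0$, (7.4) then holds with $n^{3/4+\alpha/2}$ in place of $n^{3/4}$. Replace the weight $k^{-2}$ in $\mathscr F$ by $n_k^{-\alpha}$, and take $a^{(k)}=24k\delta_k^{-1}n_k^{3/4+\alpha/2}$. Step $k$ supplies at most $n_k$ functions, each of norm at most $n_k^{-\alpha}$, and $n_{k+1}\ge\sqrt2\,n_k$. So the $\varepsilon$-covering numbers are $O(\varepsilon^{-1/\alpha})$. □

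For Theorem 3.2 we place a polynomial in every block $[2^k,2^{k+1})$, and give different blocks disjoint frequency bands.

**Lemma 7.4.** *Let $0<\beta<1/2$ and $p=8/(3+2\beta)$. For a positive sequence $w\in\ell^{8/3}$ put*

$$\gamma_k=2^kP(|Z_1|>2^{k/p}/w_k).$$

*There are $C\in\mathscr C_\beta$ and a $C$-null sequence $\mathscr F$ with the following properties.*

(a) *If $(\gamma_k)$ is unbounded, then $\|J_{n,X}\|_{\mathscr F}$ is not bounded in probability.*

(b) *If $\sum\gamma_k=\infty$, then $\limsup_n\|J_{n,X}\|_{\mathscr F}=\infty$ a.s.*

**Proof.** Choose $h_k\uparrow\infty$ so slowly that $u_k=(h_k^2w_k)^{8/3}+k^{-2}$ is summable. With $M=2^k$, set

$$n_k=\lceil u_k^{-1/2}M^{1/2+\beta}\rceil,\qquad\mu_k=u_k^{1/2}M^{-(1+\beta)/2}.$$

For large $k$ we have $\mu_k\le1$ and $M^{1/2+\beta}\le n_k\le M^{1-\eta}$, where $\eta=1/4-\beta/2$. In particular $M/n_k^2\le2^{-2\beta k}$. So if $k_0\ge1$ is large, there are disjoint closed intervals $\Delta_k\subset[1,2]$ of length $M/n_k^2$, $k\ge k_0$. Take $R_k$ and $\mathscr G_k$ from Lemma 7.2 and define

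$$C=\sum_{k\ge k_0}\mu_kR_k,\qquad\mathscr F=\{h_k^{-2}f_\Gamma:\Gamma\in\mathscr G_k,\ k\ge k_0\}.$$

By (7.2), $\sum c_j^2j^\beta\le c\sum2^{k(1+\beta)}\mu_k^2=c\sum u_k<\infty$. By Lemma 7.2(a), at each point of $\Pi$ the bound $|\mu_kR_k|\le2^{-k}$ fails for at most one $k$. Hence

$$\|C\|_4^4\le c+c\sum_k\mu_k^4n_k^22^k\le c+c\sum_ku_k<\infty ,$$

and $C\in\mathscr C_\beta$. On the intervals $\Gamma$ that bound holds for all $k$, so $|C|\le1$ there. Thus $\mathscr F$ is a $C$-null sequence.

For $\Gamma\in\mathscr G_k$ and $s\in T(\Gamma)$, put $a_s=2^{k/p}/w_k$. This exceeds $4\sigma$ for large $k$. Since $\mu_kn_k^{1/4}\ge u_k^{3/8}2^{-k/p}\ge h_k^2/a_s$, (7.3) gives

$$a_sJ_{n_k}^{(s)}(h_k^{-2}f_\Gamma)^{1/2}\ge h_k/6 .$$

The sum of $P(|Z_1|>a_s)$ over the integers $s$ belonging to block $k$ is at least $b\gamma_k$.

Whenever $k$ is large and $b\gamma_k\ge2$, Lemma 7.1 yields $P(\|J_{n_k,X}\|_{\mathscr F}>(h_k/24)^2)\ge1/8$. This proves (a).

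For (b), fix $H>0$. Choose $k_1$ large with $h_{k_1}\ge24H$, and then $k_2$ with $b\sum_{k=k_1}^{k_2}\gamma_k\ge2$. The sets $T(\Gamma)$ of different blocks are disjoint, so Lemma 7.1 applies to the blocks $k_1,\dots,k_2$ together. As $H$ is arbitrary,

$$P\Big(\sup_n\|J_{n,X}\|_{\mathscr F}=\infty\Big)\ge1/8 .$$

By Lemma 4.1(a), $J_n^{(s)}(f)\le c\|f\|_2\|C\|_4^2$ for all $n$ and $s$. So changing finitely many $Z_t$ does not affect this event, and by Kolmogorov's zero–one law it has probability one. Each single $\|J_{n,X}\|_{\mathscr F}$ is finite, and (b) follows. □

**Completion of the proof of Theorem 3.2.** Since $\|J_C\|_{\mathscr F}<\infty$ in Lemma 7.4, we only have to choose $w$.

(A) Let $Z_1\notin L^{p,\infty}$. There are $k(1)<k(2)<\cdots$ with $2^{k(m)}P(|Z_1|>m2^{k(m)/p})\ge m$. Put $w_{k(m)}=1/m$, and $w_k=2^{-k}$ for all other $k$. Then $w\in\ell^{8/3}$ and $(\gamma_k)$ is unbounded.

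(B) Let $Z_1\notin L^{p,4/\beta}$. Then $(\tau_i^p)_{i\ge0}\notin\ell^{4/(\beta p)}$. The conjugate exponent is $8/(3p)$. By the converse of Hölder's inequality there is a non-negative $y\in\ell^{8/3}$ with $\sum_{i\ge0}(y_i\tau_i)^p=\infty$.

We may assume that $y_0\ge1$. After replacing $y_i$ by $\sum_{l\le i}2^{-(i-l)/2}y_l$, we may also assume that $y_{i+1}\ge2^{-1/2}y_i$. The numbers $p\log_2(2^iy_i)$ then increase by at least $p/2>1$ at each step. So the integers $k(i)=\lceil p\log_2(2^iy_i)\rceil$ are distinct and non-negative.

Put $w_{k(i)}=2^{k(i)/p-i}$, which is at most $2^{1/p}y_i$, and $w_k=2^{-k}$ for all other $k$. Then $w\in\ell^{8/3}$ and

$$\sum_k\gamma_k\ge\sum_i2^{k(i)}P(|Z_1|>2^i)\ge\sum_i(y_i\tau_i)^p=\infty .\qquad\square$$

**Proof of Theorem 3.3(B).** Choose $\eta\in(0,1/4)$ with $\frac32(1-\eta)>1+\beta$. With $M=2^k$, put $n_k=\lfloor M^{1-\eta}\rfloor$ and $\mu_k=k^{-1}M^{-(1+\beta)/2}$. The lengths $M/n_k^2$ are summable. So for large $k_0$ we can again form $C=\sum_{k\ge k_0}\mu_kR_k$ with disjoint bands $\Delta_k$. By (7.2), $\sum c_j^2j^\beta\le c\sum k^{-2}<\infty$.

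Pick one $\Gamma_k\in\mathscr G_k$ for each $k$, and let $f=\sum_{k\ge k_0}k^{-1}f_{\Gamma_k}$. The terms have disjoint supports, on which $|C|\le1$. Hence $\|f\|_{2,C}\le\|f\|_2<\infty$. By (2.2) and (7.3),

$$EJ_{n_k,X}(f)=\sigma^2\sum_sJ_{n_k}^{(s)}(f)\ge\frac{\sigma^2\mu_k^2n_k^{3/2}}{36k}\to\infty .$$

Now $J_{n,X}(f)^{1/2}$ is the norm of $\sum_sZ_{-s}V_{n,s}$ in the Hilbert space $\mathscr L^2(f\,\mathrm dx)$. Symmetrisation, Jensen's inequality and the Khintchine–Kahane inequality give

$$E\big[J_{n,X}(f)^{1/2}\big]\ge c\,\sigma^{-1}E|Z_1|\,(EJ_{n,X}(f))^{1/2}.$$

By the Paley–Zygmund inequality there is $c'>0$, depending only on the law of $Z_1$, with $P(J_{n,X}(f)\ge c'EJ_{n,X}(f))\ge c'$ for all $n$. So $J_{n,X}(f)$ is not bounded in probability. □
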